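# The Last Part of the Ding–Yin Homotopy Curve: Sharp Rates for Linear Complementarity Problems with Random Initial Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the homotopy of Ding and Yin must be followed before its end point can be read off. For an arbitrary linear complementarity problem in $n$ variables and random initial multipliers, the zero set below the level $t=\tau$ has expected length $O(\tau^{1/2}\log^{\lfloor (n-1)/2\rfloor}(1/\tau))$, and its expected number of turning points is $O(\tau^{1/4})$. Both orders are attained, the second for $n\ge3$. For integer data it follows that, with high probability, a level with polynomially many digits locates the end point and identifies its active bounds. From the all-ones initial point, exponentially many digits can be needed. The length bound extends to $C^2$ mappings satisfying a clean intersection condition, and the turning point bound to analytic mappings satisfying it.

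**Keywords:** Complementarity problem; homotopy method; degeneracy; arc length; turning point.

**Mathematics subject classification:** 90C33, 65H20

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Following the probability-one approach of [3, 15], Ding and Yin [6] confine $x$ to a box $[0,M]^n$ and construct a bounded curve that leads from $t=1$ towards $t=0$. No regularity of $\nabla F$ is required. The end point $x^*$ solves the NCP if all $x_i^*<M$, and otherwise $M$ can be enlarged.

A computation has to stop at some level $t=\tau>0$. Without regularity the solutions may form a continuum, and a curve that is already very close to it may still slide along it or turn back. How small must $\tau$ be before the computed point tells us where $x^*$ is, and whether $x_i^*<M$?

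For related interior paths the following is known. Bounded trajectories of affine problems converge [11]. For sufficient matrices they are analytic in $\sqrt t$, by Stoer and Wechs [13]. For $P_*(\kappa)$ matrices, Illés, Peng, Roos and Terlaky [9] give an explicit level, depending on $\kappa$, at which the central path reveals the optimal partition. Without convexity, Basu and Mohammad-Nezhad [2] obtain Hölder rates from real algebraic geometry, but exponents found by degree counting deteriorate exponentially with $n$. The same difficulty arises in the endgames of polynomial continuation [12]. The average-case and smoothed results [1, 5] randomize the problem itself.

Here the problem is fixed and only the initial multipliers are random. Let $F(x)=Ax+q$ and $M$ have integer data, and let $\Delta\ge2$ bound $n$, $M$ and the absolute values of the minors of $[A\ q]$. Let $L(\tau)$ be the length, and $N(\tau)$ the number of turning points, of the zero set below level $\tau\le1/2$. We prove
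$$\mathbb E L(\tau)\le\Delta^{Cn}\sqrt\tau\,\bigl(\log_2(1/\tau)\bigr)^{\lfloor (n-1)/2\rfloor},\qquad \mathbb E N(\tau)\le\Delta^{Cn}\tau^{1/4},$$
with an absolute constant $C$ and no further condition on $A$. To our knowledge, no stopping level of polynomial bit length was previously known for general matrices.

The proof sorts the variables into layers separated by large gaps, an idea used by Vavasis and Ye [14]. It uses coordinates adapted to these layers, as in [4]. Each gap then supplies a scaling that almost preserves the homotopy equation.

Section 2 proves the bounds, including their nonlinear versions, and derives a stopping rule. Section 3 shows that the rates are sharp and that a fixed initial point can be exponentially worse. Section 4 contains concluding remarks.

## 2. Main results on the last part of the curve

Throughout, $k=\lfloor (n-1)/2\rfloor$, and $C$ denotes absolute constants that may change from line to line. We use two known results.

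**Lemma 2.1.** (Coarea and Area Formulas [7, §3.2]) *Let $\alpha$ be a $C^1$ mapping from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$. Define $\nu\in\ker D\alpha$ by $\xi\nu=\det\binom{D\alpha}{\xi}$ for all row vectors $\xi$. For every Borel function $f\ge0$, and every Borel subset $\Sigma$ of a countable union of $C^1$ hypersurfaces,*
$$\int_{\mathbb R^n}\int_{\alpha^{-1}(a)}f\,d\mathcal H^1\,da=\int f|\nu|,\qquad \int_{\mathbb R^n}\#\bigl(\Sigma\cap\alpha^{-1}(a)\bigr)\,da\le\int_\Sigma|\nu|\,d\mathcal H^n .$$

**Lemma 2.2.** (Uniform Finiteness [8]) *If a function is real analytic near a compact box, then its number of zeros is uniformly bounded over those axis-parallel segments of the box on which it does not vanish identically.*

Let $F\in C^2$. Fix any $x^{(0)}\in(0,M)^n$, and put $a_i=x_i^{(0)}y_i^{(0)}$ and $b_i=(M-x_i^{(0)})z_i^{(0)}$. For $w=(x,y,z)$, the equation $H(w,t)=0$ of [6] reads
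$$(1-t)(F(x)-y+z)+t(x-x^{(0)})=0,\qquad x_iy_i=ta_i,\qquad (M-x_i)z_i=tb_i. \tag{2.1}$$
We choose $y^{(0)},z^{(0)}$ so that **the $2n$ numbers $a_i,b_i$ are independent and uniform on $[1,2]$.**

Let $Z$ be the solution set of (2.1) with $x\in(0,M)^n$ and $0<t\le1$. A *turning point* is a point of $Z$ at which $\partial H/\partial w$ is singular. Let $L(\tau)$ be the length of $Z\cap\{t\le\tau\}$ in the variables $(w,t)$, and let $N(\tau)$ be the number of turning points in this set.

For $t<1$, eliminating $y$ and $z$ turns (2.1) into $\alpha(x,t)=a$, where
$$\alpha_i=\frac{x_iF_i(x)}t+\beta_i,\qquad \beta_i=\frac{b_ix_i}{M-x_i}+\frac{x_i(x_i-x_i^{(0)})}{1-t}. \tag{2.2}$$
The turning points are the zeros with $\det\partial\alpha/\partial x=0$. By Sard's theorem, $a$ is almost surely a regular value of $\alpha$.

Each set $Z\cap\{t\ge\tau\}$ is compact. Indeed, for $t\ge\tau$ we have $\limsup\alpha_i\le0$ as $x_i\to0$, and $\alpha_i\to\infty$ as $x_i\to M$. The only zero with $t=1$ is $(w^{(0)},1)$, and it is not a turning point. So, as in [6], its component $\Gamma$ is almost surely a curve along which $t\to0$.

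Any limit $\bar x$ of zeros with $t\to0$, even with varying $a,b,x^{(0)}$, solves the *truncated problem*
$$\bar x\in[0,M]^n,\qquad F_i(\bar x)\ge0\ \text{ if }\bar x_i<M,\qquad F_i(\bar x)\le0\ \text{ if }\bar x_i>0 .$$
Those of the functions $x_i$, $M-x_i$, $F_i$ that vanish at $\bar x$ are called *active*. We call $\bar x$ *clean* if the following holds for all active $g,f_1,\dots,f_r$ with $r\ge0$:

> If the gradients $\nabla f_j(\bar x)$ are linearly independent and their span contains $\nabla g(\bar x)$, then near $\bar x$ the function $g$ vanishes wherever all the $f_j$ vanish.

This holds for every affine $F$ with real coefficients. It also holds when the active functions satisfy Janin's constant rank condition [10]. We work under either of two hypotheses.

**(A)** $F(x)=Ax+q$, where $A,q,M$ are integral. The number $\Delta\ge2$ bounds $n$, $M$ and the absolute values of all minors of $[A\ q]$, and $0<\tau\le1/2$.

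**(B)** $F\in C^2$, and every solution of the truncated problem is clean. Here $\Delta$ is a sufficiently large constant and $0<\tau\le\tau_0$, where $\Delta$ and $\tau_0$ depend only on $F$ and $M$.

In the rest of this section, $u\lesssim v$ and $u=O(v)$ both mean $|u|\le\Delta^Cv$.

Let $g_1,\dots,g_{2n}$ be any ordering of the functions $x_1,\dots,x_n,F_1,\dots,F_n$, and let $\bar x$ solve the truncated problem. Define
$$B=\bigl\{l:\ \nabla g_l(\bar x)\notin\operatorname{span}\{\nabla g_j(\bar x):j>l\}\bigr\}.$$
This set has $n$ elements.

**Proposition 2.1.** *There is a neighbourhood $X$ of $\bar x$, equal to $\mathbb R^n$ under (A), with the following properties for every ordering. The functions $(g_r)_{r\in B}$ are coordinates on $X$, in which all $g_l$ have first derivatives $O(1)$. For each $l$, either $\max_{j\ge l}|g_j|\gtrsim1$ throughout $X$, or*
$$g_l=\sum_{r\in B,\ r\ge l}h_{lr}\,g_r, \tag{2.3}$$
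*where the $h_{lr}$ and their first derivatives are $O(1)$.*

*Proof.* Under (A) we have $g_l=\gamma+\sum_{r\in B,\,r\ge l}h_{lr}g_r$ with constant coefficients. Apply Cramer's rule in the basis $1,(g_r)_{r\in B}$ of the affine functions. Every determinant that occurs is $0$, $\pm1$ or, up to sign, a minor of $[A\ q]$. Hence each coefficient is zero or has modulus in $[1/\Delta,\Delta]$. If $\gamma=0$ we have (2.3). Otherwise $1/\Delta\le(1+n\Delta)\max_{j\ge l}|g_j|$.

Under (B) the inverse function theorem gives a $C^2$ chart. If $g_j(\bar x)\ne0$ for some $j\ge l$, the first alternative holds near $\bar x$. Otherwise cleanness shows that $g_l$ vanishes on the coordinate subspace $\{g_r=0:r\in B,\ r\ge l\}$. Integrating its derivative along segments from this subspace gives (2.3) with $h_{lr}\in C^1$. There are finitely many orderings, so we may take $X$ inside a compact coordinate box of each chart. ∎

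We now make three reductions.

- The substitution $x_i\to M-x_i$, $F_i\to-F_i$ exchanges $(y_i,a_i)$ with $(z_i,b_i)$. It preserves the form of (2.1), the distribution and (B), and under (A) it replaces $\Delta$ by at most $\Delta^4$. At the cost of a factor $2^n$, we consider only $x\in(0,M/2]^n$.
- Under (B), finitely many neighbourhoods $X$ cover all zeros with small $t$. We consider one of them.
- We take $\tau$ to be a power of $1/2$, and consider only $\tau/2<t\le\tau$.

Fix $b$, and let $\Omega$ be the set of such $(x,t)$ with $\alpha(x,t)\in[1,2]^n$. On $\Omega$ we have $\beta_i=O(x_i)$, and the first derivatives of $\beta_i$ are $O(1)$. From $1\le\alpha_i\lesssim x_i/\tau$ we get $x_i\gtrsim\tau$.

Let $\sigma_i$ be the least power of $1/2$ in $[\tau,1]$ with $x_i\le M\sigma_i$. Then $\sigma_i\lesssim x_i\lesssim\sigma_i$. A *cell* is a nonempty set consisting of all points of $\Omega$ with a given vector $\sigma$.

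In a cell, give $x_i$ the weight $\sigma_i$ and give $F_i$ the weight $\tau/\sigma_i$. Order these functions as $g_1,\dots,g_{2n}$, with weights $\mu_1\ge\dots\ge\mu_{2n}$, so that each $\{g_l,g_{2n+1-l}\}$ is a pair $\{x_i,F_i\}$. Put $\mu_0=1$ and $\mu_{2n+1}=\tau$.

The *gaps* are the ratios $\rho_j=\mu_j/\mu_{j-1}$ for $1\le j\le2n+1$. They are powers of $1/2$ with $\tau\le\mu_j\le\rho_j\le1$, and
$$\rho_{2n+2-j}=\rho_j,\qquad(\rho_1\cdots\rho_n)^2\rho_{n+1}=\tau,\qquad \Pi:=\rho_1\cdots\rho_{n+1}=\sqrt{\tau\rho_{n+1}}. \tag{2.4}$$
Let $\rho'\le\rho''$ be the two smallest entries of $(\rho_1,\dots,\rho_{n+1})$. Call $j$ *wide* if $\rho_j\le1/\Theta$, where $\Theta=\Delta^{C_0}$.

**Proposition 2.2.** *If the absolute constant $C_0$ is large enough, then in every cell:*

1. *$g_l=O(\mu_l)$ for all $l$, and $g_l\gtrsim\mu_l$ if $\mu_l\ge\Theta\tau$;*
2. *(2.3) holds if $\mu_l\le1/\Theta$;*
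3. *if $j$ is wide and is not the first wide index, then $j-1\in B$ and $g_{j-1}\gtrsim\mu_{j-1}$;*
4. *at most $k+1$ of the indices $1,\dots,n$ are wide.*

*Proof.* None of the implied constants in this proof depends on $C_0$.

For $g_l=x_i$, item 1 has been shown. For $g_l=F_i$, use $F_i=(t/x_i)(\alpha_i-\beta_i)$. This gives the upper bound. If $\tau/\sigma_i\ge\Theta\tau$, then $\sigma_i\le1/\Theta$, so $|\beta_i|\le1/2$ and the lower bound follows.

Item 2 follows from Proposition 2.1, because $\max_{j\ge l}|g_j|=O(\mu_l)$.

For item 3 put $l=j-1$. An earlier wide index gives $\mu_l\le1/\Theta$, while $\mu_l\ge\Theta\mu_j\ge\Theta\tau$. Thus $g_l\gtrsim\mu_l$ and (2.3) holds. If $l\notin B$, then (2.3) gives $g_l=O(\mu_j)=O(\mu_l/\Theta)$, which is impossible for large $C_0$.

Since $B$ has $n$ elements, at most $n+1$ of the indices $1,\dots,2n+1$ are wide. By the symmetry in (2.4), at most $\lfloor(n+1)/2\rfloor=k+1$ of them lie in $\{1,\dots,n\}$. ∎

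Fix $C_0$. On a cell we use the scaled coordinates
$$\hat g_r=g_r/\mu_r\quad(r\in B),\qquad \hat t=t/\tau .$$
In these coordinates the cell lies in a cube of side $O(1)$. Let $\nu$ be the vector field of Lemma 2.1 for $\alpha$, computed in them. The next proposition is the key estimate.

**Proposition 2.3.** *On a cell, the derivative of $(x,t)$ along $\nu$ has norm at most $\Delta^{Cn}\Pi$. Moreover $|\nu|\le\Delta^{Cn}\Pi/\rho'$, and at points where $\det\partial\alpha/\partial x=0$ we have $|\nu|\le\Delta^{Cn}\Pi/\rho''$.*

*Proof.* We have $\partial g_l/\partial\hat g_r=O(\mu_l)$. This is immediate if $\mu_l>1/\Theta$, and follows by differentiating (2.3) otherwise. The weights of $x_i$ and $F_i$ have product $\tau$, so all first derivatives of $\alpha$, $x$ and $t$ in the scaled coordinates are $O(1)$.

Let $j_1<\dots<j_m$ be the wide indices in $\{1,\dots,n+1\}$. If $m=0$, then $\Pi\ge\Theta^{-n-1}$ and Hadamard's inequality proves all the claims. Suppose $m\ge1$.

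Put $V_j=\sum_{r\in B,\,r\ge j}g_r\,\partial/\partial g_r$, and write $[\,\cdot\,]$ for the indicator of a condition. For wide $j$,
$$V_jg_l=[l\ge j]\,g_l+O(\rho_j\mu_l). \tag{2.5}$$
Indeed, if $l<j$, then $V_jg_l=O(\mu_j)$ and $\mu_j\le\rho_j\mu_l$. If $l\ge j$, then (2.3) applies and gives $V_jg_l=g_l+\sum_r(V_jh_{lr})g_r=g_l+O(\mu_j\mu_l)$.

For wide $j\le n+1$ define
$$U_j=V_j+V_{2n+2-j}+2t\,\partial/\partial t .$$
If $l+l'=2n+1$, then $[l\ge j]+[l'\ge2n+2-j]=1$, and the same holds with $l$ and $l'$ exchanged. By (2.5),
$$(V_j+V_{2n+2-j})(x_iF_i)=2x_iF_i+O(\rho_j\tau).$$
Hence $U_j(x_iF_i/t)=O(\rho_j)$. Also $U_jx_i=O(\rho_j)$ by (2.5), and $U_jt=2t\le2\rho_j$. Therefore
$$U_j\alpha=O(\rho_j),\qquad U_j(x,t)=O(\rho_j). \tag{2.6}$$

Form a square matrix $P$ of order $n+1$. Its first $m$ columns are $U_{j_1},\dots,U_{j_m}$. Its other columns are the vectors $\partial/\partial\hat g_r$ with $r\in B\setminus\{j_2-1,\dots,j_m-1\}$. All its entries are $O(1)$.

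For $2\le p\le m$, the component of $U_{j_s}$ along $\hat g_{j_p-1}$ is $[p>s]\,\hat g_{j_p-1}$. Its component along $\hat t$ is $2\hat t$. These components form a triangular matrix, so Proposition 2.2 gives
$$|\det P|=2\hat t\prod_{p=2}^m\hat g_{j_p-1}\ge\Delta^{-Cn}.$$

Write $\nu=P\kappa$. By the definition of $\nu$, the number $\kappa_s\det P$ is, up to sign, the determinant of $(D\alpha)P$ with column $s$ deleted. Hadamard's inequality, (2.6) and $\prod_s\rho_{j_s}\le\Theta^{n+1}\Pi$ give
$$|\kappa_s|\le\Delta^{Cn}\Pi/\rho_{j_s}\quad(s\le m),\qquad|\kappa_s|\le\Delta^{Cn}\Pi\quad(s>m).$$
Together with (2.6), this proves the first two claims.

If $\det\partial\alpha/\partial x=0$, the $\hat t$ component of $\nu$ vanishes, that is, $\kappa_1+\dots+\kappa_m=0$. At most one $\rho_{j_s}$ is smaller than $\rho''$. The corresponding $|\kappa_s|$ is at most the sum of the other moduli, which proves the last claim. ∎

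**Proposition 2.4.** *The sums over all cells satisfy*
$$\sum\Pi\le\Delta^{Cn}\sqrt\tau\,\bigl(\log_2(1/\tau)\bigr)^k,\qquad\sum\frac\Pi{\rho''}\le\Delta^{Cn}\tau^{1/4},\qquad\sum\sqrt{\frac{\Pi}{\rho'}}\le\Delta^{Cn}.$$

*Proof.* A cell is determined by $(\rho_1,\dots,\rho_{n+1})$ and one of $2^nn!\le\Delta^{Cn}$ orderings. Fix the ordering.

For the first sum, fix $\rho_{n+1}$. There are at most $\Delta^{Cn}$ ways to choose the wide indices in $\{1,\dots,n\}$ and the values of the remaining gaps. By (2.4), the product of the wide gaps is then fixed. There are at most $k+1$ of them, so they admit at most $(1+\log_2(1/\tau))^k$ choices. Now sum $\Pi=\sqrt{\tau\rho_{n+1}}$ over the powers $\rho_{n+1}$ of $1/2$.

For the other two sums, fix the positions of $\rho'$ and $\rho''$, and let $R$ be the product of the remaining $n-1$ gaps. Then
$$\Pi/\rho''=\sqrt\Pi\,\sqrt{\rho'/\rho''}\,\sqrt R\le\tau^{1/4}\sqrt{\rho'/\rho''}\,\sqrt R,\qquad \sqrt{\Pi/\rho'}=\sqrt{\rho''}\sqrt R .$$
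By (2.4), those $n-1$ gaps together with either $\rho'/\rho''$ or $\rho''$ determine the cell. In each case we are left with a product of $n$ geometric series of ratio $2^{-1/2}$. ∎

We can now state the main result.

**Theorem 2.1.** *Assume (A) or (B). Let $x^{(0)}\in(0,M)^n$ be arbitrary, and let the $a_i,b_i$ be independent and uniform on $[1,2]$.*

1. *We have $\mathbb EL(\tau)\le\Delta^{Cn}\sqrt\tau\,(\log_2(1/\tau))^{\lfloor(n-1)/2\rfloor}$. In particular, $\Gamma$ almost surely has an end point $(w^*,0)$.*
2. *If $F$ is real analytic, as it is under (A), then $\mathbb EN(\tau)\le\Delta^{Cn}\tau^{1/4}$.*
3. *For $\varepsilon>0$, the probability that some $x_i^*$ lies in $(0,\varepsilon)\cup(M-\varepsilon,M)$ is at most $\Delta^{Cn}\sqrt\varepsilon$.*

*Proof.* 1. On $Z$ we have $z_i=tb_i/(M-x_i)$ and $y=F(x)+z+t(x-x^{(0)})/(1-t)$. These functions of $(x,t)$ have derivatives $O(1)$ on $\Omega$, so it suffices to measure length in $(x,t)$.

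The unit tangent to a regular fibre of $\alpha$ is $\nu/|\nu|$. By the coarea formula, the mean over $a$ of the length inside a cell is the integral over the cell of the norm of the derivative of $(x,t)$ along $\nu$. By Proposition 2.3 this is at most $\Delta^{Cn}\Pi$. Proposition 2.4 then gives the claimed bound for the slab $\tau/2<t\le\tau$, uniformly in $b$. Summing over the slabs with tops $2^{-i}\tau$ costs a factor of at most $\sum_{i\ge0}2^{-i/2}(1+i)^k\le\Delta^{Cn}$. A general $\tau$ is rounded up to a power of $1/2$.

2. Consider
$$D=\det(\partial\alpha/\partial x)\prod_i t(1-t)(M-x_i)^2 .$$
It is analytic in $(x,t,b,x^{(0)})$, including at $t=0$ and $t=1$. At $t=1$ it equals $\prod_i(M-x_i)^2(2x_i-x_i^{(0)})$, so it never vanishes identically in $(x,t)$. Its zero set is therefore covered by countably many smooth hypersurfaces.

In the coordinates $((g_r)_{r\in B},t)$, almost every axis-parallel segment contains $O(1)$ zeros of $D$. Under (A) this holds because $D$ has degree at most $4n$. Under (B) it follows from Lemma 2.2, with $b$ and $x^{(0)}$ as additional variables. Scaling the coordinates preserves this property.

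The area of a hypersurface is at most the sum of the areas of its coordinate projections, counted with multiplicity. So the part of $\{D=0\}$ in a cell has area at most $\Delta^{Cn}$ in the scaled coordinates. By Lemma 2.1 and Proposition 2.3, the cell contains on average at most $\Delta^{Cn}\Pi/\rho''$ turning points. Sum over cells by Proposition 2.4, and then over slabs.

3. Let $E_\tau$ be the event that $Z$ has a point with $t=\tau$ and $\tau^{1/4}<\min(x_i,M-x_i)<\varepsilon$ for some $i$. The event in the theorem implies $E_\tau$ for all small $\tau$. By Fatou's lemma it suffices to bound $\mathbb P(E_\tau)$ for small $\tau\le\varepsilon^4$ that are powers of $1/2$.

After our reductions, such a point lies in a cell and $x_i=g_l$, with $\tau^{1/4}\lesssim\mu_l\lesssim\varepsilon$. If the index of $\rho'$ exceeds $l$, then $\Pi/\rho'\le\rho_1\cdots\rho_l=\mu_l$. Otherwise $\rho'\ge\mu_l$, so $\Pi/\rho'\lesssim\tau^{1/4}$. In both cases $\Pi/\rho'\lesssim\varepsilon$.

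Apply Lemma 2.1 to the slice $t=\tau$ of such a cell. It contains on average at most
$$\Delta^{Cn}\,\Pi/\rho'\lesssim\Delta^{Cn}\sqrt\varepsilon\,\sqrt{\Pi/\rho'}$$
zeros. The third sum in Proposition 2.4 completes the proof. ∎

**Corollary 2.1.** *Assume (A), and let $0<\varepsilon\le1/2$ and $\tau=\varepsilon^8$. With probability at least $1-\Delta^{Cn}\sqrt\varepsilon$, the set $\Gamma\cap\{t\le\tau\}$ is the graph of a function $w(t)$ with $|w(\tau)-w^*|<\varepsilon$, and*
$$x_i^*=0\iff x_i(\tau)<\varepsilon,\qquad x_i^*=M\iff x_i(\tau)>M-\varepsilon .$$

*Proof.* Since $\tau^{1/4}(\log_2(1/\tau))^k\le\Delta^{Cn}$, both $\mathbb EL(\tau)$ and $\mathbb EN(\tau)$ are at most $\Delta^{Cn}\varepsilon^2$. By Markov's inequality, $L(\tau)<\varepsilon$ and $N(\tau)=0$ except with probability $\Delta^{Cn}\varepsilon$. When $N(\tau)=0$, the value of $t$ decreases strictly once $\Gamma$ has reached level $\tau$. Now apply part 3 of the theorem with $2\varepsilon$. ∎

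For integer affine data, this gives the following form of one stage of the method of [6].

**Algorithm**

(i). Given a failure probability $\delta$, choose an accuracy $\varepsilon\le\delta^2\Delta^{-2Cn}$, with $C$ as in Corollary 2.1. Choose any $x^{(0)}$, draw $a,b$, and set $y_i^{(0)}=a_i/x_i^{(0)}$ and $z_i^{(0)}=b_i/(M-x_i^{(0)})$.

(ii). Follow $\Gamma$ until $t=\varepsilon^8$ for the first time, and let $x$ be the point reached.

(iii). If all $x_i\le M-\varepsilon$, report that the end point solves the NCP and lies within $\varepsilon$ of $x$. Otherwise report that it has a coordinate equal to $M$.

If the curve is followed exactly, the report is correct with probability at least $1-\delta$. For the largest permitted $\varepsilon$, the number of digits of the stopping level is of order $n\log\Delta+\log(1/\delta)$, which is polynomial in the size of the input.

## 3. Examples and lower bounds

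**Example 3.1.** (The degenerate Kojima–Shindo problem) Take Example 3.1(i) of [6], with $M=10$. If $x_i=10$ then $F_i>0$, so the truncated problem has only the two solutions listed there.

At $(1,0,3,0)$ the active gradients are independent. At $(\sqrt6/2,0,0,1/2)$ the active functions are $x_2,x_3,F_1,F_3,F_4$, and their gradients have rank four. The only linear relation among these gradients comes from the identity
$$F_3-3F_4=(x_1-7x_2)\,x_2-4x_3 .$$
Its four coefficients do not vanish near the point. Both solutions are therefore clean, and Theorem 2.1 applies.

Some hypothesis on a nonlinear $F$ is needed. For $n=1$ and $F(x)=x^2$, equation (2.2) gives $x\sim(at)^{1/3}$.

The next two examples use variables $u_0,u_1,v_1,\dots,u_m,v_m$. The corresponding components of $F$ are
$$F_{u_0}=u_0,\qquad F_{u_j}=v_j,\qquad F_{v_j}=u_j+u_{j-1}.$$
To reach dimension $n$ we add variables with $F_i=1$. Each of these has exactly one value at every level $t$ and plays no further role. Suppressing the index of $\beta_i$ and its dependence on $t$, we write (2.2) as
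$$a_0=\frac{u_0^2}t+\beta(u_0),\qquad a_j=\frac{u_jv_j}t+\beta(u_j),\qquad a_j'=\frac{(u_j+u_{j-1})v_j}t+\beta(v_j). \tag{3.1}$$
The differences $\delta_j=a_j'-a_j$ are independent, with density $1-|\delta|$ on $[-1,1]$, and
$$\delta_j=u_{j-1}v_j/t+\beta(v_j)-\beta(u_j). \tag{3.2}$$

*If all $\delta_j>0$, then (3.1) has a branch of positive solutions that tends to $0$ with $t$.* To see this, substitute $t=s^2$, $u_j=s\bar u_j$ and $v_j=s\bar v_j$. At $s=0$ there is the positive solution
$$\bar u_0=\sqrt{a_0},\qquad \bar v_j=\delta_j/\bar u_{j-1},\qquad \bar u_j=a_j/\bar v_j .$$
Its Jacobian is block triangular, with block determinants $2\bar u_0$ and $\delta_j$. The implicit function theorem gives the branch.

**Example 3.2.** (The power of the logarithm is sharp) *Let $n\ge1$, $m=k$, $M=1$ and $x_i^{(0)}=1/2$. Then, for some $c_n>0$ and all small $\tau$, the expected length of $\Gamma\cap\{t\le\tau\}$ is at least $c_n\sqrt\tau\,(\log(1/\tau))^k$.*

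*Proof.* Let $t\le1/2$. Then $\beta(0)=0$, the function $\beta$ is strictly increasing, and $\beta(x)\le4x$ for $x\le1/2$.

First, (3.1) has at most one solution. The first equation determines $u_0$. Given $u_{j-1}$, suppose that two solutions satisfy $u_j<\tilde u_j$. The second equation gives $u_jv_j>\tilde u_j\tilde v_j$, hence $v_j>\tilde v_j$, and this contradicts the third. So $u_j$, and with it $v_j$, is determined.

Since $\Gamma$ meets every level, it contains these solutions. If all $\delta_j>0$, then $u_k(t)\to0$, and the length in question is at least $u_k(\tau)$.

If $u_0\le1/8$, then $u_0^2\ge t/2$. Thus $u_0\ge\sqrt t/8$ in every case. If $u_j\le\delta_j/8$, then $\beta(u_j)\le\delta_j/2\le1/2$, so $v_j/t\ge1/(2u_j)$. Equation (3.2) then gives $u_j\ge u_{j-1}/(3\delta_j)$. Hence
$$u_j\ge\tfrac18\min(\delta_j,\ u_{j-1}/\delta_j).$$

Put $\theta=\tau^{1/(2k+2)}$ and suppose that all $\delta_j\in[\theta,1/2]$. Then $\sqrt\tau/(\delta_1\cdots\delta_j)\le\delta_j$, and induction gives $u_j(\tau)\ge8^{-j-1}\sqrt\tau/(\delta_1\cdots\delta_j)$. The expected length is therefore at least
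$$8^{-k-1}\sqrt\tau\,\Bigl(\int_\theta^{1/2}\frac{d\delta}{2\delta}\Bigr)^k,$$
which has the stated order. ∎

**Example 3.3.** (The exponent $1/4$ is sharp) *Let $n\ge3$, $m=1$, $M=4$ and $x_i^{(0)}=2$. Then $\mathbb P(N(\tau)\ge1)\ge\frac12\tau^{1/4}$ for $\tau\le2^{-8}$.*

*Proof.* The event $0<\delta_1<\tau^{1/4}$ has at least this probability. Assume that it occurs. Let $S$ be the set of zeros with $t\le\tau$ and $u_0,u_1,v_1\le1/2$. The branch found above shows that $S$ is nonempty.

For $x\le1/2$ we now have $-4x\le\beta(x)\le-x/2$. On $S$, equations (3.1) and (3.2) give $t\le u_0^2\le4t$, $u_1v_1\ge t$, and
$$\delta_1\ge v_1(t^{-1/2}-4)+\tfrac12u_1\ge\tfrac12\bigl(v_1t^{-1/2}+u_1\bigr)\ge t^{1/4}.$$
Since $\delta_1<\tau^{1/4}\le1/4$, all the inequalities defining $S$ are strict on $S$. The sets $S\cap\{t\ge t_0\}$ are compact, so $t$ attains a maximum on $S$. By the implicit function theorem, the maximum is attained at a turning point. ∎

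**Example 3.4.** (A fixed initial point) *Let $n=2d+2$, $M=2$ and $w^{(0)}=(1,\dots,1)$. There is an affine $F$, with integer coefficients of modulus at most $4$, such that $Z=\Gamma$ has no turning points, ends at a solution $x^*$ of the NCP, and satisfies*
$$|x(t)-x^*|\ge\tfrac1{10}\,t^{3^{-d}}\qquad(0<t\le2^{-15}).$$
*For $d\ge3$, adding one variable gives an affine problem with bounded integer coefficients and $N(2^{-3^d})\ge1$.*

*Proof.* Denote the shifted variables $x_i-1\in(-1,1)$ by $p,\xi_0,\xi_1,\eta_1,\dots,\xi_d,\eta_d$. For each such variable $\xi$, the homotopy equation is
$$F_\xi+t\psi(\xi)=0,\qquad\psi(\xi)=\frac{2\xi}{1-\xi^2}+\frac\xi{1-t}.$$
Take
$$F_p=1,\qquad F_{\xi_0}=\xi_0-1-p,\qquad F_{\xi_j}=2\xi_j-\eta_j,\qquad F_{\eta_j}=2F_{\xi_j}+F_{\xi_{j-1}} .$$
The equations become $t\psi(p)=-1$, $\xi_0+t\psi(\xi_0)=1+p$ and, for $j\ge1$,
$$\eta_j=2\xi_j+t\psi(\xi_j),\qquad G(\xi_j)=\psi(\xi_{j-1}),\qquad\text{where }G(\xi)=\psi\bigl(2\xi+t\psi(\xi)\bigr)-2\psi(\xi).$$
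The derivative $\psi'$ is positive and increases with $|\xi|$. So $G$ is odd, $G'>0$, and $G$ maps its interval of definition onto $\mathbb R$. At every level there is therefore exactly one solution. It is nonsingular, and all $\xi_j>0$.

We use the identity
$$\psi(2\xi)-2\psi(\xi)=\frac{12\xi^3}{(1-4\xi^2)(1-\xi^2)} .$$
It gives $12\xi_j^3\le\psi(\xi_{j-1})$. As $t\to0$ we have $p\to-1$ and $\xi_0\to0$, so all $\xi_j,\eta_j\to0$. The limit solves the NCP.

Let $t\le2^{-15}$. We have $\psi(\xi)\ge3\xi$ on $[0,1)$, while $\psi(\xi)\le5\xi$ and $\psi'\le7$ on $[0,1/2]$. Hence
$$G(\xi)\le13\xi^3+35t\xi\qquad(0\le\xi\le1/10).$$
From $1/t=\psi(|p|)\ge|p|/(1-|p|)$ we get $1+p\ge t/2$, and so $\xi_0\ge t/10$.

Put $r_j=t^{3^{-j}}$. For $j\ge1$ we have $t\,r_j\le t^{1/3}r_{j-1}\le r_{j-1}/32$. Consequently
$$G(r_j/10)\le\bigl(\tfrac{13}{100}+\tfrac{35}{32}\bigr)\,r_{j-1}/10<\psi(r_{j-1}/10).$$
Induction gives $\xi_j\ge r_j/10$, which proves the distance bound.

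Finally, add a shifted variable $\zeta$ with $F_\zeta=20\xi_d-\zeta$. Its equation is $\zeta-t\psi(\zeta)=20\xi_d(t)$. The maximum of the left side over $0<\zeta<1$ is continuous in $t$, is less than $1$, and tends to $1$ as $t\to0$. The right side is at least $1$ at $t=2^{-3^d}$, and tends to $0$. At some smaller $t$ the right side equals this maximum, which gives a turning point. ∎

In the first problem of Example 3.4, the distance to the end point is at least $1/20$ throughout $2^{-3^d}\le t\le2^{-15}$. For the same problem $\log\Delta\le Cn$, by Hadamard's inequality. With random multipliers, a level with $Cn^2$ digits therefore brings the distance below $1/20$ with probability at least $0.99$.

## 4. Conclusion

With random initial multipliers, we have found the exact worst-case order in $\tau$ of the expected remaining length of the Ding–Yin curve for linear complementarity problems. For $n\ge3$ we have also found that of the expected number of late turning points of the zero set. The same upper bounds hold for $C^2$ and analytic mappings, respectively, whose truncated problems have only clean solutions. For integer affine data they give a stopping level of polynomial bit length, which a fixed initial point need not have.

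These results do not give a polynomial bound on the work needed to reach that level. The exponent $1/4$ is shown to be sharp for the whole zero set, and we do not know whether it can be improved for the curve $\Gamma$ alone.
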